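# The Price of Instance Optimality in Choice Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In choice bandits, a learner offers sets of at most $k$ of $n$ arms and observes which arm is chosen. Each model $P$ with a generalized Condorcet winner has a best possible asymptotic regret $c^*(P)\log T$ among algorithms that are consistent on all such models. We show that no single algorithm attains all these values, and we determine how close one can come. For $n>4k$ and relative gaps at least $\Delta\le1/6$ on sets of size at most $k+1$, the optimal competitive ratio is $\Theta(k/\Delta)$ in general and $\Theta(1+k2^{-k}/\Delta)$ for random utility models. With i.i.d. noise it is $\Theta(\min\{n,\Delta^{-1/6}\})$ for $k=2$, but $O(k^5)$ for $k\ge3$. Larger sets do not remove the difficulty in finite time. On random utility models with $\Delta=1/n$, for every $k$, a consistent algorithm with regret at most $n^{0.99}c^*(P)\log T+B$ must have $B\ge n^{\Omega(\log n)}$.

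## A Introduction and Organization

Agarwal, Johnson and Agarwal [1] introduced choice bandits under the generalized Condorcet condition (GCC). Their algorithm has regret $O(n\log T\cdot\Delta_{\max}/\Delta_{\min}^2)$ plus a polynomial additive term. They give logarithmic lower bounds for *some* GCC model and for *every* multinomial logit (MNL) model. The strongest natural improvement would replace their leading coefficient by the optimal coefficient $c^*(P)$ of each instance. We determine how much of this improvement is possible.

The first obstacle comes from the regret of [1], which evaluates a set after adding the best arm to it. The regret of a $k$-set that omits the best arm therefore depends on a set that cannot be played. Such $k$-sets may be the cheapest source of information, but the learner cannot tell which of them are cheap. Table 1 gives the resulting loss.

| Class of models | Optimal competitive ratio |
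|---|---|
| All GCC models | $\Theta(k/\Delta)$ |
| Random utility models satisfying GCC | $\Theta(1+k2^{-k}/\Delta)$ |
| I.i.d. noise, $k=2$ | $\Theta(\min\{n,\Delta^{-1/6}\})$ |
| I.i.d. noise, $k\ge3$ | $O(k^5)$ |

Table 1: Theorems 1 and 2, for $n>4k$ and gap $\Delta\le1/6$. All constants are absolute. We do not know the right dependence on $k$ in the last row.

For random utility models, the ratio is thus bounded exactly when $k\ge\log_2(1/\Delta)+\log_2\log_2(1/\Delta)-O(1)$. Sets that large bring a second obstacle: finding the informative ones can cost superpolynomial regret.

Section B discusses related work and Section C gives the definitions. Sections D and E prove the lower and upper bounds on the ratio. Section F proves the lower bound on the additive term, for which we do not claim a matching upper bound. Section G contains two technical facts.

## B Related Work

**Choice and multi-dueling bandits:** Besides [1], instance-wise bounds for MNL models appear in [2]. Identification and estimation under i.i.d. noise are studied in [3, 4]. Recent work gives gap-dependent bounds for multi-dueling bandits with pairwise preferences [5], and lower bounds exponential in the set size for adversarial winner feedback [6]. To our knowledge, none of these studies the ratio to $c^*(P)$ for general choice models.

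**Instance optimality:** The program defining $c^*(P)$ is that of Graves and Lai [7]. Its value is attained for dueling bandits [8] and, under regularity conditions, for structured bandits [9]. In those settings the regret of every action can be estimated. The same is true of the alternative regret in [1, Appendix G], so our first obstacle does not arise for that notion. Our algorithm follows the estimate-and-track scheme of [8, 9], with tests based on reverse information projections [10].

**Lower-order terms:** Wagenmaker and Foster [11] show that searching for an informative action can force a large additive term. Theorem 3 realizes this mechanism within random utility models, where the probabilities of different sets cannot be chosen freely.

**Inferring large sets from small ones:** Parity constructions and the associated $2^{1-k}$ bound come from approximate inclusion–exclusion [12]. Related ideas were applied to random utility models in [13]. Yellott [14] observed that a noise law and its mirror image give the same pairwise probabilities. We use both ideas. The additional task here is to make the ambiguous sets the only efficient ones while preserving GCC.

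## C Problem Setup

A choice model $P$ assigns a distribution $P_S=(P_{i|S})_{i\in S}$ to each nonempty $S\subseteq[n]$. It satisfies GCC if some arm $i^*$, the *winner*, is the unique mode of $P_S$ whenever $i^*\in S$. Fix $2\le k\le n$. In each trial the learner plays a nonempty set of size at most $k$, called *playable*, and observes a draw from $P_S$. With $S^+=S\cup\{i^*\}$, the regret of $S$ is

$$r(S)=\sum_{i\in S}\big(P_{i^*|S^+}-P_{i|S^+}\big)=|S^+|\,P_{i^*|S^+}-1 .$$

Let $R(T)$ be the total regret and $N_S(T)$ the number of plays of $S$ in $T$ trials. A set is *opaque* if $|S|=k$ and $i^*\notin S$. The regret of any other playable set is determined by playable sets.

A model has *gap at least $\Delta$* if

$$\frac{P_{i^*|S}-P_{i|S}}{P_{i^*|S}+P_{i|S}}\ge\Delta\qquad\text{whenever } i^*\in S,\ i\in S\setminus\{i^*\},\ |S|\le k+1 .$$

We include size $k+1$ because these sets enter the regret. If $S$ is playable and $s=|S\setminus\{i^*\}|\ge1$, then $P_{i^*|S^+}\ge(1+\Delta)/(s(1-\Delta)+1+\Delta)$, which gives

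$$\Delta\le r(S)\le k. \tag{C.1}$$

We consider three classes.

- $\mathrm{GCC}_\Delta$ consists of all GCC models with gap at least $\Delta$.
- $\mathrm{RUM}_\Delta\subseteq\mathrm{GCC}_\Delta$ consists of those in which the chosen arm is the first member of $S$ in a random ranking of $[n]$.
- $\mathrm{IID}_\Delta\subseteq\mathrm{RUM}_\Delta$ consists of those that rank by utilities $U_i=\theta_i+\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. with an unknown continuous distribution function $F$.

An algorithm is *consistent* if $\mathbf E[R(T)]=o(T^a)$ for all $a>0$ under every GCC model. As in the MNL lower bound of [1], consistency always refers to the whole GCC class.

The *information* that $S$ provides against $i\in S$ is

$$I_i(S)=\min\{KL(P_S,Q): Q_i\ge Q_j\text{ for all }j\in S\},$$

and $I_i(S)=0$ for $i\notin S$. Fact 1 in Section G shows that

$$\frac{g^2}{8p}\le I_i(S)\le\frac{g^2}{p},\qquad\text{where } p=\max_jP_{j|S},\quad g=p-P_{i|S}. \tag{C.2}$$

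A *plan* is a vector $\eta\ge0$, indexed by sets with $2\le|S|\le k$, such that $\sum_S\eta_SI_i(S)\ge1$ for all $i\ne i^*$. Its *cost* is $\sum_S\eta_Sr(S)$, and $c^*(P)$ is the least cost of a plan. Lemmas 2 and 3 show that $c^*(P)$ is exactly the least value of $\limsup\mathbf E_P[R(T)]/\log T$ over consistent algorithms. The *optimal competitive ratio* of a class $\mathcal C$ is

$$\rho(\mathcal C)=\inf_{\text{consistent algorithms}}\ \sup_{P\in\mathcal C}\ \limsup_{T\to\infty}\frac{\mathbf E_P[R(T)]}{c^*(P)\log T}.$$

## D Proof of Lower Bound (Theorem 1)

**Theorem 1.** *Let $k\ge2$, $n>4k$ and $0<\Delta\le1/6$. Then*

$$\rho(\mathrm{GCC}_\Delta)=\Omega(k/\Delta),\qquad \rho(\mathrm{RUM}_\Delta)=\Omega(1+k2^{-k}/\Delta).$$

*If $k=2$, then also $\rho(\mathrm{IID}_\Delta)=\Omega(\min\{n,\Delta^{-1/6}\})$.*

Each bound comes from two models that produce identical feedback but call for different plans. We use the following change of measure lemma, in which $\mathrm{kl}$ is the Bernoulli divergence.

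**Lemma 1** ([15, 16])**.** *Let $\tau$ be a bounded stopping time, and let $Z\in[0,1]$ be determined by the history up to $\tau$. For any models $P,Q$,*

$$\sum_S\mathbf E_P[N_S(\tau)]\,KL(P_S,Q_S)\ge\mathrm{kl}(\mathbf E_PZ,\mathbf E_QZ).$$

Recall that $\mathrm{kl}(x,y)\ge2(x-y)^2$ and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

**Lemma 2** (Consistent algorithms follow plans)**.** *Suppose a consistent algorithm has expected regret $O(\log T)$ under a GCC model $P$. For every $\epsilon>0$ and all large $T$, the vector $\eta_S=(1+\epsilon)\mathbf E_P[N_S(T)]/\log T$ is a plan.*

*Proof.* Fix $i\ne i^*$ and $\gamma>0$. On each $S\ni i$ with $|S|\ge2$, choose $Q_S$ with unique mode $i$ and $KL(P_S,Q_S)\le I_i(S)+\gamma$. Elsewhere let $Q_S=P_S$. Then $Q$ satisfies GCC with winner $i$.

Let $Z$ be the fraction of trials in which $\{i\}$ is not played. Consistency gives $\mathbf E_PZ\to1$ and $\mathbf E_QZ=o(T^{a-1})$ for all $a>0$. By Lemma 1,

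$$\sum_{|S|\ge2}\mathbf E_P[N_S(T)]\,(I_i(S)+\gamma)\ge(1-o(1))\log T.$$

Every set in this sum has positive regret, so the terms involving $\gamma$ total $O(\gamma\log T)$. Let $\gamma\to0$. $\square$

In particular $\rho\ge1$. Moreover, suppose $P^0,P^1\in\mathcal C$ agree on all playable sets. They then have the same plans and the same expected play counts, so

$$\rho(\mathcal C)\ge\inf_{\text{plans }\eta}\ \max_{z\in\{0,1\}}\frac{\sum_S\eta_S\,r^z(S)}{c^*(P^z)}, \tag{D.1}$$

where $r^z$ is the regret under $P^z$. We now prove Theorem 1 one class at a time.

### D.1 Random Utility Models

**The instances.** Distribute the $n-1$ suboptimal arms as evenly as possible among $4k$ types $(c,b,e)\in[k]\times\{0,1\}^2$. We call $c$ the *colour* of an arm. Define $\alpha$ and $q$ by

$$\alpha+kq=1,\qquad \alpha/q=(1+\Delta)/(1-\Delta).$$

Then $q\le\alpha\le7q/5$ and $1/2\le kq\le1$. For $z\in\{0,1\}$, the model $P^z$ draws its ranking from the following mixture. Arms within a tier are ordered uniformly at random.

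- **(a)** With probability $\alpha$, put $i^*$ first. Next put the four tiers $(c,e)=(1,0),(2,0),(1,1),(2,1)$, in a uniformly random cyclic rotation of this order. Put the remaining arms last.
- **(b)** For each colour, with probability $3q/4$, put that colour first, then $i^*$, then the remaining arms.
- **(c)** With probability $kq/4$, draw $x$ uniformly from the vectors of parity $z$ in $\{0,1\}^k$. Put the arms with $b\ne x_c$ first, then $i^*$, then the arms with $b=x_c$.

A set is a *rainbow* if it consists of one arm of each colour. Its parity is that of the sum of its bits $b$.

**The feedback is identical.** A playable set that is not a rainbow meets at most $k-1$ colours. Any $k-1$ coordinates of $x$ are independent fair bits, so the choice probabilities of such a set do not depend on $z$.

In a rainbow, the indicators of $b\ne x_c$ are uniform on a parity class and hence exchangeable. Components (b) and (c) therefore give each arm total probability $q$. Component (a) adds $3\alpha/4$ to one arm, the *leader*, and $\alpha/4$ to another. The leader has colour 1 if the arms of colours 1 and 2 have equal bits $e$, and colour 2 otherwise. Again nothing depends on $z$.

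**Both models lie in $\mathrm{RUM}_\Delta$.** Let $S\not\ni i^*$ be a set of any size that meets $m\ge1$ colours, and let $j\in S$. To win in (c), arm $j$ must beat a fixed representative of each of the other $m-1$ colours. By exchangeability this has conditional probability $1/m$. Hence

$$P_{i^*|S^+}\ge\alpha+\frac{3q}4(k-m),\qquad P_{j|S^+}\le\frac{3q}4+\frac{kq}{4m}\le q+\frac q4(k-m). \tag{D.2}$$

The ratio of these bounds is $\alpha/q$ when $m=k$, and at least $7/5$ when $m<k$. This proves GCC with gap at least $\Delta$.

**Each model has a cheap plan.** Let $S$ be a rainbow. In $S^+$, the winner is never chosen under (b). It is chosen under (c) exactly when $x$ equals the vector of bits $b$ of $S$. Therefore

$$r^z(S)=k(\alpha-q)\le3\Delta\quad\text{if the parity of $S$ is not $z$},$$

$$r^z(S)\ge(k+1)\frac{kq}4\,2^{1-k}\ge\frac{k2^{-k}}4\quad\text{if the parity of $S$ is $z$}.$$

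In a rainbow we have $p\le3q$, and every non-leader has $g\ge q/2$. By (C.2), each non-leader has $I_i(S)\ge1/(192k)$, and $\sum_iI_i(S)\le3$.

Draw a rainbow as follows. Choose the bits $b$ uniformly with parity different from $z$, the bits $e$ uniformly, and then a uniform arm of each resulting type. Each type has at most $n/(2k)$ arms, so every suboptimal arm appears as a non-leader with probability at least $k/(4n)$. This distribution, multiplied by $768n$, is a plan. Thus $c^*(P^z)=O(n\Delta)$.

**No plan is cheap in both models.** Let $S$ be playable and not a rainbow, with $s$ suboptimal arms. By (D.2), $r^z(S)\ge\frac27sP_{i^*|S^+}$. Since the choices come from a ranking, every $j\in S$ satisfies

$$P_{j|S}\le P_{j|S^+}+P_{i^*|S^+}\le2P_{i^*|S^+}.$$

As $I_i(S)\le p$, we obtain

$$\sum_{i\ne i^*}I_i(S)\le7\,r^z(S). \tag{D.3}$$

Together with the bounds for rainbows, this shows that every playable set satisfies

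$$r^0(S)+r^1(S)\ge\frac{k2^{-k}}{12}\sum_{i\ne i^*}I_i(S).$$

The two costs of any plan therefore sum to at least $(n-1)k2^{-k}/12$. By (D.1), $\rho(\mathrm{RUM}_\Delta)=\Omega(k2^{-k}/\Delta)$.

### D.2 General GCC Models

Make two changes to $P^z$. In every rainbow, let the leader be chosen with probability one. For every rainbow $S$ of parity $z$, let $i^*$ be chosen from $S^+$ with probability one. The new models lie in $\mathrm{GCC}_\Delta$, agree on playable sets, and still satisfy (D.3) off the rainbows.

Non-leaders now have information at least $1/8$, so the same random rainbow gives $c^*(P^z)=O(n\Delta/k)$. Each rainbow has $r^0(S)+r^1(S)\ge k\ge\sum_iI_i(S)$. The two costs of any plan thus sum to at least $2(n-1)/7$, and (D.1) gives $\Omega(k/\Delta)$.

### D.3 I.I.D. Noise with $k=2$

Put $\mu=\Delta^{1/3}$ and $\sigma=\mu^{1/4}$. Let $\theta_1=1+\sigma$, $\theta_2=\sigma$, and $\theta_i=0$ for $i\ge3$. Under $P^0$, the noise is uniform on $[0,1]$ with probability $\mu$, in which case we call it *narrow*. Otherwise it is uniform on $[9,9+L]$, where $L$ is sufficiently large in terms of $\mu$. Under $P^1$, the noise is negated. Both models satisfy GCC by Fact 2, and they agree on pairs.

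The difference of the two choice probabilities in a pair $\{1,i\}$ lies between $\mu^2$ and $\mu^2+O(1/L)$. In a pair $\{2,i\}$ with $i\ge3$, it is

$$\mu^2(2\sigma-\sigma^2)+O(1/L)=\Theta(\mu^{9/4}).$$

In all other pairs it is zero.

Now apply Fact 2 to arms $1$ and $i$ in a triple.

- Under $P^0$, the event of Fact 2 occurs whenever all three noises are narrow. Otherwise it requires two wide noises within distance 6 of each other. Its probability lies between $\mu^3$ and $\mu^3+O(1/L)$.
- Under $P^1$, the narrow component is on top. The event occurs whenever the noises of $1$ and $i$ are narrow, so its probability is at least $\mu^2$.

Both models therefore lie in $\mathrm{IID}_\Delta$, with $r^0(\{2,i\})=O(\mu^3)$ and $r^1(\{2,i\})\ge\mu^2$.

By (C.2), a unit of information against $i$ costs $\Theta(\mu^{-2})$ from $\{1,i\}$. From $\{2,i\}$ it costs $O(\mu^{-3/2})$ under $P^0$ and $\Omega(\mu^{-5/2})$ under $P^1$. Hence

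$$c^*(P^0)=O(\mu^{-2}+n\mu^{-3/2}),\qquad c^*(P^1)=O(n\mu^{-2}).$$

Every plan obtains at least $(n-2)/2$ units from one of these two kinds of pairs. It therefore costs $\Omega(n\mu^{-2})$ under $P^0$ or $\Omega(n\mu^{-5/2})$ under $P^1$. By (D.1), the ratio is $\Omega(\min\{n,\mu^{-1/2}\})$. This completes the proof of Theorem 1. $\square$

## E Proof of Upper Bound (Theorem 2)

**Theorem 2.** *Let $2\le k\le n$ and $0<\Delta\le1/6$. Then*

$$\rho(\mathrm{GCC}_\Delta)\le k/\Delta,\qquad\rho(\mathrm{RUM}_\Delta)\le1+(k+1)2^{1-k}/\Delta.$$

*Moreover, $\rho(\mathrm{IID}_\Delta)=O(\min\{n,\Delta^{-1/6}\})$ for $k=2$, and $\rho(\mathrm{IID}_\Delta)\le648k^5$ for $k\ge3$.*

The algorithm replaces unknown regrets by prices that it can estimate. Let $\mathcal U$ be the relatively open set of vectors $(P_S)_{|S|\le k}$ in which one arm is the unique mode of every playable set containing it. A *price rule* assigns positive prices $\pi(S)$ to the sets with $2\le|S|\le k$, continuously on $\mathcal U$. A rule may instead forbid all opaque sets and price the others. Plans still exist in that case, because pairs containing the winner are allowed.

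The proof rests on three lemmas. In the last two, $G_i=r(\{i\})$ denotes the pairwise gap between $i^*$ and $i$.

**Lemma 3** (Tracking a price rule)**.** *For every price rule there is a consistent algorithm such that, under every GCC model $P$,*

$$\limsup_{T\to\infty}\mathbf E_P[R(T)]/\log T\le V(P).$$

*Here $V(P)$ is the largest true cost of a plan that minimizes $\sum_S\eta_S\pi(S)$.*

Taking constant prices equal to the regrets of one fixed model $P$ shows that $c^*(P)$ is attainable for that model.

**Lemma 4** (Regret of an opaque pair)**.** *In $\mathrm{IID}_\Delta$, if $i,j$ are distinct suboptimal arms with $\theta_j\ge\theta_i$, then*

$$\Delta^{1/3}G_i/4\le r(\{i,j\})\le16G_i .$$

**Lemma 5** (Information in larger opaque sets)**.** *In $\mathrm{IID}_\Delta$ with $k\ge3$, every opaque $S$ and $i\in S$ satisfy $I_i(S)\le81k^4G_i\,r(S)$.*

*Proof of Theorem 2.* We apply Lemma 3, always with $\pi(S)=r(S)$ on non-opaque sets. If $\pi\le r\le K\pi$ on all sets, then $V(P)\le Kc^*(P)$.

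**General models.** Give each opaque set the price $\Delta$. By (C.1), we may take $K=k/\Delta$.

**Random utility models.** For opaque $S$, let $Y\subseteq S$ be the random set of arms ranked below $i^*$. Inclusion–exclusion gives

$$\Pr(Y=X)=\sum_{X\subseteq W\subseteq S}(-1)^{|W\setminus X|}P_{i^*|W^+}.$$

Only the term $W=S$ involves an unplayable set. For the $2^{k-1}$ sets $X$ with $|S\setminus X|$ even, we can thus write $\Pr(Y=X)=P_{i^*|S^+}-y_X$, where $y_X$ is linear in the playable probabilities. With $y=\max_Xy_X$,

$$0\le P_{i^*|S^+}-y=\min_X\Pr(Y=X)\le2^{1-k}.$$

The price $\pi(S)=\max\{\Delta,(k+1)y-1\}$ therefore gives $K=1+(k+1)2^{1-k}/\Delta$.

**I.i.d. noise, $k\ge3$.** Forbid opaque sets. The pair $\{i,i^*\}$ costs $G_i$ and provides information at least $G_i^2/8$ against $i$. In an optimal plan, replace each unit of weight on an opaque $S$ by weight $8I_i(S)/G_i^2$ on each pair $\{i,i^*\}$ with $i\in S$. The result is still a plan. By Lemma 5, the replacement costs at most $648k^5r(S)$.

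**I.i.d. noise, $k=2$.** A pair provides information only against its weaker arm, so the program splits over arms. Call a suboptimal arm with the largest $\theta$ a *runner-up*. For a runner-up $j$, only $\{j,i^*\}$ provides information, so $c^*(P)\ge1/(2G_j)$. Forbidding opaque sets gives cost at most $\sum_i8/G_i\le8n/G_j$. This proves the bound $O(n)$.

For the other bound, let

$$\beta_j=\max_{h\ne i^*}\big(P_{h|\{h,j\}}-P_{j|\{h,j\}}\big),$$

where $h=j$ contributes zero. By Fact 2, $\beta_j$ vanishes exactly for runners-up. Price opaque pairs by

$$\pi(\{i,j\})=\Delta^{1/6}\max\{G_i,G_j\}\,\big(1+\min\{\beta_i,\beta_j\}\big).$$

Among opaque pairs that provide information against $i$, those containing a runner-up have the most information, the least regret, and the strictly least price. Both the true and the priced program therefore choose between two options for $i$: pairing it with $i^*$, or with a runner-up. The first is priced exactly. By Lemma 4, the second is priced within a factor $O(\Delta^{-1/6})$ in either direction. The priced optimum loses at most this factor. $\square$

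### E.1 Proof of Lemma 3

Let $\hat P_S$ have full support, and let $\hat Q^i_S$ minimize $KL(\hat P_S,Q)$ over distributions $Q$ that have $i$ as a mode. This set is convex, so first-order optimality gives

$$\sum_yQ_y\,\hat P_{y|S}/\hat Q^i_{y|S}\le1\quad\text{whenever $i$ is a mode of $Q$}. \tag{E.1}$$

Taking $Q$ uniform shows that each ratio $\hat P_{y|S}/\hat Q^i_{y|S}$ lies in $[\hat P_{y|S},k]$.

**The algorithm.** Maintain numbers $W_i$, initially 1, and an exploration schedule divided into epochs. Epoch $m$ has two steps.

1. Play each set with $2\le|S|\le k$ exactly $m$ times. Let $\hat P$ be the resulting frequencies, after adding one to each count.
2. If $\hat P\in\mathcal U$, compute a plan $\eta$ of least price for $\hat P$, and play each $S$ another $\lceil m^2\min\{\eta_S,m\}\rceil$ times. After each such play, with outcome $y$, multiply $W_i$ by $\hat P_{y|S}/\hat Q^i_{y|S}$ for every $i\in S$.

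At trial $t$, if some arm $a$ has $W_i\ge t\log^2(t+2)$ for all $i\ne a$, play $\{a\}$. Otherwise make the next play of the schedule.

**Regret from singletons.** By (E.1), $W_{i^*}$ is a nonnegative supermartingale. A wrong singleton is played at trial $t$ with probability at most $1/(t\log^2(t+2))$. These plays contribute $O(1)$ regret.

**Regret from exploration.** The schedule does not depend on when it is paused, so we may generate all its outcomes in advance. Fix a small $\epsilon>0$. Constants below may depend on $P$, the price rule and $\epsilon$.

As $\hat P\to P$, the plans in step 2 remain bounded. Indeed, prices stay bounded away from zero, while pairs containing $i^*$ give plans of bounded price. By continuity of $I_i$, every limit point is a plan for $P$. It also has least price, since any plan for $P$, multiplied by a constant above one, is a plan for all nearby $\hat P$. Thus, in a neighbourhood of $P$, the plan in step 2 has true cost at most $V(P)+\epsilon$.

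The expected increment of $\log W_i$ in a step 2 play of $S\ni i$ is

$$KL(P_S,\hat Q^i_S)-KL(P_S,\hat P_S)\ge I_i(S)-KL(P_S,\hat P_S).$$

Shrink the neighbourhood so that the $\eta$-weighted sum of these expectations is at least $1-\epsilon$ for every $i\ne i^*$, and the increments are uniformly bounded on the support of each $P_S$.

Call epoch $m$ *good* if $\hat P$ lies in this neighbourhood and every $\log W_i$ with $i\ne i^*$ grows by at least $(1-2\epsilon)m^2$. By Hoeffding's inequality, it is bad with probability $O(e^{-cm})$ for some $c>0$. The index $M$ of the last bad epoch, taken to be 0 if there is none, therefore has all moments finite.

Any epoch has regret $O(m^3)$ and lowers each $\log W_i$ by $O(m^4)$. After epoch $m$ we consequently have

$$\min_{i\ne i^*}\log W_i\ge(1-2\epsilon)\frac{m^3}3-O(M^5),$$

and the exploration regret so far is at most $(V(P)+\epsilon)m^3/3+O(m^2+M^4)$. Once the minimum reaches $\log(T\log^2(T+2))$, the schedule remains paused through trial $T$. Hence

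$$\mathbf E[R(T)]\le\frac{V(P)+\epsilon}{1-2\epsilon}\log T+o(\log T).$$

This proves consistency, and letting $\epsilon\to0$ proves the bound. $\square$

### E.2 Proof of Lemma 4

Fact 2 gives $r(\{i,j\})\le8(G_i+G_j)\le16G_i$.

For the lower bound, put $\delta=\theta_{i^*}-\theta_i$ and $u=\sqrt{G_i/2}$. The event $\varepsilon_{i^*}-\delta<\varepsilon_i<\varepsilon_{i^*}$ has probability $G_i/2$. Its intersection with $\{F(\varepsilon_{i^*})\le u\}$ has probability at most $u^2/2=G_i/4$. If the event holds and also $\varepsilon_j<\varepsilon_{i^*}$, then the event of Fact 2 holds for $i^*$ and $i$ in the triple. Writing $r=r(\{i,j\})$, we get

$$r\ge uG_i/4\ge G_i^{3/2}/6.$$

Since $r\ge\Delta$, it follows that $G_i\le(6r)^{2/3}\le4r\Delta^{-1/3}$. $\square$

### E.3 Proof of Lemma 5

Let $j$ and $\ell$ have the largest and smallest $\theta$ in $S$. Put

$$\delta=\theta_j-\theta_i,\qquad J=\Pr(|\varepsilon-\varepsilon'|<\delta)\le G_i,\qquad r=r(S),\qquad g=P_{j|S}-P_{i|S}.$$

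Arm $j$ is a mode of $P_S$, and $P_{j|S}\ge1/k$. By (C.2), it suffices to prove $g\le9k^{3/2}\sqrt{Jr}$. Fact 2 gives $g\le4kJ$, which settles the case $r\ge J$.

Otherwise let $u=\sqrt{r/J}<1$. Let $\mathcal E$ be the event of Fact 2 for $j$ and $i$ in $S$, so that $g=\Pr(\mathcal E)$. We split $\mathcal E$ according to the value of $F(\varepsilon_j)$.

**The part with $F(\varepsilon_j)\ge u$.** Add $i^*$ to the set, give it the noise $\varepsilon_j$, and give $j$ a fresh noise. Suppose $\mathcal E$ holds and the fresh noise is below $\varepsilon_j$. Then $i^*$ wins, and $i$ does not win after exchanging noises with $i^*$. By Fact 2,

$$r\ge P_{i^*|S^+}-P_{i|S^+}\ge\mathbf E[F(\varepsilon_j)\mathbb 1_{\mathcal E}].$$

This part therefore has probability at most $r/u=\sqrt{Jr}$.

**The part with $F(\varepsilon_j)<u$.** Choose $x$ with $F(x-\theta_j)=u$, and put $v=F(x-\theta_\ell)$. On this part, all utilities in $S$ are below $x$, and some $h\ne j$ has $0<U_j-U_h\le2\delta$. Each utility is below $x$ with probability at most $v$. By a union bound over $h$ and Fact 2, this part has probability at most

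$$kv^{k-2}\min\{4J,v^2\}. \tag{E.2}$$

If $v\le2u$, then (E.2) is at most $8kJu=8k\sqrt{Jr}$, because $k\ge3$.

Suppose instead that $v>2u$. In $S^+$, consider the event that $\varepsilon_{i^*}$ is the largest noise, $F(\varepsilon_{i^*})<v$, and $F(\varepsilon_j)>v/2$. On this event $i^*$ wins. After exchanging the noises of $i^*$ and $\ell$, we have $U_\ell<x<U_j$, so $\ell$ does not win. By Fact 2,

$$r\ge v^{k+1}\int_{1/2}^1y^{k-1}\Big(y-\frac12\Big)dy\ge v^{k+1}\Big(\frac1{k+1}-\frac1{2k}\Big)\ge\frac{v^{k+1}}{4k}.$$

Since $k-1\ge(k+1)/2$, the quantity (E.2) is at most $2k\sqrt J\,v^{k-1}\le4k^{3/2}\sqrt{Jr}$. Adding the two parts proves the lemma. $\square$

## F Lower Bound on the Additive Term (Theorem 3)

We now consider finite-time guarantees of the form

$$\mathbf E_P[R(T)]\le K\,c^*(P)\log T+B\qquad\text{for all }T\ge1\text{ and all }P\in\mathrm{RUM}_\Delta, \tag{F.1}$$

where $K\ge1$ and $B\ge0$ may depend on $n$, $k$ and $\Delta$.

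**Theorem 3.** *There are absolute constants $C\ge24$ and $c>0$ with the following property. Let $d\ge1$ be an integer with $d+2\le k\le n$. If an algorithm satisfies (F.1) with $K\le C^{-d}/\Delta$, then*

$$B+\log(n/\Delta)\ge\frac{c\Delta^2}{n}\binom{n-1}{d}.$$

The theorem covers $k=n$, where no set is opaque. We plant a group of $d$ arms that increases the winner's advantage only when the whole group is offered.

*Proof.* Put $\epsilon=12\Delta\le1/2$. Let $M^0$ be the MNL model with weight 2 on arm 1 and weight 1 elsewhere. For $i\ne1$, obtain $M^i$ by raising the weight of $i$ to 4. With $\mathrm{Unif}$ denoting uniform choice, define

$$P^0=(1-\epsilon)\mathrm{Unif}+\epsilon M^0,\qquad Q^i=(1-\epsilon)\mathrm{Unif}+\epsilon M^i.$$

**The planted models.** Let

$$h=\mathbb 1_{(1/4,3/8)}-\mathbb 1_{(3/8,1/2)},\qquad \psi=\mathbb 1_{(1/4,1/2)}-\mathbb 1_{(1/2,3/4)},\qquad H(u)=\int_0^uh.$$

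For each $d$-set $A\subseteq[n]\setminus\{1\}$, let $D^A$ rank the arms by utilities in $[0,1]^n$ with joint density $1+\frac12\psi(u_1)\prod_{a\in A}h(u_a)$. Put $P^A=(1-\epsilon)D^A+\epsilon M^0$.

Since $h$ and $\psi$ integrate to zero, $D^A_S$ is uniform unless $S\supseteq A\cup\{1\}$. Suppose $S$ contains these arms and $s$ others. Relative to uniform choice, the probabilities change as follows.

- Arm 1 gains $x_s=\frac12\int_{1/4}^{1/2}H(u)^du^s\,du\le2^{-|S|}$.
- Each of the $s$ other arms gains $\frac12\int_{1/4}^{1/2}(u-\frac14)H(u)^du^{s-1}\,du\in[0,x_s/2]$.
- The arms of $A$ lose equal amounts, each at most $|S|2^{-|S|}$.

In $P^0$, $P^A$ and $Q^i$, all probabilities lie in $[1/(4|S|),4/|S|]$. In each set containing the winner, its probability exceeds every other by at least $\epsilon/(|S|+1)$. All these models therefore belong to $\mathrm{RUM}_\Delta$.

We have $x_1\ge16^{-d}/64$. The playable sets $A\cup\{1,i\}$ with $i\notin A\cup\{1\}$ cover all suboptimal arms, each with $g\ge x_1/4$. By (C.2), $c^*(P^A)\le nC_1^d$ for an absolute constant $C_1\ge1$. Pairs containing the winner give $c^*(Q^i)\le8n/\Delta$.

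**Divergences.** We bound $KL$ by $\chi^2$. A set $S$ contains at most $2^{|S|}$ groups $A$, so

$$\sum_AKL(P^0_S,P^A_S)\le2^{|S|}\cdot4|S|^44^{-|S|}\le81. \tag{F.2}$$

The distributions $M^0_S$ and $M^i_S$ agree if $i\notin S$, and otherwise have $\ell_1$-distance at most $8/|S|$. Since all entries of $Q^i_S$ are at least $1/(2|S|)$,

$$\sum_{i\ne1}KL(P^0_S,Q^i_S)\le128\epsilon^2. \tag{F.3}$$

**Two changes of measure.** For a large absolute constant $C_2$, put

$$T=\lceil e^{C_2(B+\log(n/\Delta))}\rceil,\qquad L=\log T,\qquad m=\lceil4(KnC_1^dL+B)/\Delta\rceil.$$

Taking $C\ge C_1$ gives $m\le10nL/\Delta^2$. Let $\mathcal E$ be the event that fewer than $m$ of the first $T$ plays differ from $\{1\}$. Let $\tau$ be the earlier of $T$ and the time of the $m$-th such play. By (C.1), (F.1) and Markov's inequality, $\Pr_{P^A}(\mathcal E)\ge3/4$ for every $A$.

Suppose that $m\le\binom{n-1}d/648$. By (F.2), some $A$ makes the left side of Lemma 1 for $(P^0,P^A)$ at most $1/8$. Hence $\Pr_{P^0}(\mathcal E)\ge1/2$.

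Under $Q^i$, the regret on $\mathcal E$ is at least $\Delta(T-m)$. For $C_2$ large enough we have $T\ge2m$, and (F.1) gives

$$\Pr_{Q^i}(\mathcal E)\le\frac{8KnL/\Delta+B}{\Delta(T-m)}\le T^{-1/2}.$$

Apply Lemma 1 to $(P^0,Q^i)$, average over $i$, and use (F.3). For an absolute constant $C_3$,

$$\frac L4-\log2\le\frac{128\epsilon^2m}{n-1}\le C_3\big(\Delta KC_1^dL+B\big)\le C_3\big((C_1/C)^d+1/C_2\big)L.$$

This is false when $C$ and $C_2$ are large. Therefore $\binom{n-1}d/648<m\le10nL/\Delta^2$, which proves the theorem. $\square$

Together, the two lower bounds cover every set size.

**Corollary 1.** *Fix $\gamma\in(0,1)$, let $\Delta=1/n$, and let $n$ be sufficiently large. For every $2\le k\le n$, a consistent algorithm that satisfies (F.1) with $K\le n^{1-\gamma}$ has $B\ge n^{\Omega(\gamma\log n)}$.*

*Proof.* Put $d=\lfloor\gamma\log n/\log C\rfloor$. If $k\le d+1$, then $n>4k$, and Theorem 1 gives $K=\Omega(n2^{-d})=\Omega(n^{1-\gamma/2})$, a contradiction. Thus $k\ge d+2$. Since $K\le C^{-d}/\Delta$, Theorem 3 applies. $\square$

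## G Technical Facts

**Fact 1.** *$I_i(S)$ is continuous in $P_S$ and satisfies (C.2).*

*Proof.* Lower semicontinuity follows from that of $KL$ and compactness of the constraint set. Mixing with the uniform distribution shows that $I_i(S)$ is also an infimum over full-support $Q$. This gives upper semicontinuity.

Let $j$ be a mode of $P_S$, and let $Q_i\ge Q_j$. Then

$$KL(P_S,Q)\ge\sum_y\big(\sqrt{P_{y|S}}-\sqrt{Q_y}\big)^2\ge\tfrac12\big(\sqrt p-\sqrt{p-g}\big)^2\ge\frac{g^2}{8p}.$$

For the upper bound, take $Q=(P_S+g\mathbb 1_i)/(1+g)$, which has $i$ as a mode. Its divergence is

$$\log(1+g)+(p-g)\log(1-g/p)\le g-(p-g)g/p=g^2/p.\qquad\square$$

**Fact 2.** *Under continuous i.i.d. noise, let $a,b\in S$ have $\delta=\theta_a-\theta_b\ge0$, and put $J=\Pr(|\varepsilon-\varepsilon'|<\delta)$, their pairwise gap. Let $\mathcal E$ be the event that $a$ wins in $S$, but $b$ does not win after the noises of $a$ and $b$ are exchanged. Then:*

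1. *$P_{a|S}-P_{b|S}=\Pr(\mathcal E)$, and this is positive if $\delta>0$.*
2. *On $\mathcal E$, some $h\in S\setminus\{a\}$ has $0<U_a-U_h\le2\delta$.*
3. *For each $h$, the event in part 2 has probability at most $4J$. Hence $\Pr(\mathcal E)\le4(|S|-1)J$.*

*Proof.* The exchange preserves the joint law of the noises. If $b$ wins after it, then $a$ won before it. This gives the identity in part 1. If $\delta>0$, then $\mathcal E$ occurs whenever all noises lie in one interval of length less than $\delta$ and $\varepsilon_a$ is the largest. That event has positive probability.

The exchange gives $b$ the utility $U_a-\delta$ and gives $a$ the utility $U_b+\delta$. This implies part 2.

For part 3, assume $\delta>0$ and divide the line into half-open cells of length $\delta$, with noise masses $w_t$. Then $\sum_tw_t^2\le J$. If $\varepsilon_a-\varepsilon_h$ lies in a fixed interval of length $2\delta$, the difference of their cell indices takes one of at most four values. Each value $s$ has probability $\sum_tw_tw_{t+s}\le J$, by the Cauchy–Schwarz inequality. $\square$
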